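# A short proof of complexity bounds for a randomized line search in noisy black box optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Kimiaei's method **VRBBON-basic** minimizes a smooth function of $n$ variables from values with errors of size at most $\omega$, and stops at a step size of order $\sqrt\omega$. We give a short proof that, for fixed tuning parameters, it needs $\mathcal O(\omega^{-1})$, $\mathcal O(\sqrt n\,\omega^{-1/2})$, and $\mathcal O(n\log\omega^{-1})$ line searches for nonconvex, convex, and strongly convex functions, the last two with high probability. This is Kimiaei's main theorem, with function evaluations charged as in the original proof. The argument consists of one drift inequality and one integral, and uses only second moments of the search directions. If every evaluation inside an extrapolation is charged, the first two bounds are unchanged and the third gains a factor $\log n$, which we show to be necessary. We also correct the accompanying accuracy statement.

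**Keywords** Noisy black box optimization · randomized line search method · complexity bounds · drift analysis

**AMS Subject Classification:** 90C56

## 1 Introduction

This paper concerns the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where the gradient $g(x)$ is unavailable and an oracle returns values $\tilde f(x)$ with

$$|\tilde f(x)-f(x)|\le\omega. \tag{2}$$

Kimiaei [10] proposed the randomized line search method **VRBBON-basic** for (1) and gave **complexity bounds** for it. We prove such bounds by a shorter route.

### 1.1 Related work

The analysis in [10] extends that of Kimiaei & Neumaier [12] to noisy values. The abstract of the later version [11] announces only the nonconvex bound. Berahas et al. [1] treat noisy line searches based on gradient estimates, and Gratton et al. [5] treat direct search with random directions.

The shortest earlier analysis known to us that covers the three function classes for a method of this type is that of Konečný & Richtárik [13], for deterministic direct search without noise. Like [10], it bounds the gradient at each reduction of the step size, deduces a bound on the work at each step size, and sums over the step sizes. This plan does not carry over to **VRBBON-basic**, since the required gradient bound fails for a fixed number of random directions (Section 5). Huang & Zhang [7] study a related failure of probabilistic direct search.

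Our proof combines the following known ideas.

- **A potential** of the form "function value plus squared step size" is standard; see Chen et al. [3]. The closest use is by Brilli et al. [2], for deterministic line searches in the noiseless nonconvex case. They also observe that extrapolation bounds the gradient at successful iterations. Palmieri et al. [15] use such a potential with random directions for nonsmooth problems.
- **Second moments** of the directions drive the analysis of Random Pursuit by Stich et al. [16], where a line search oracle is assumed.
- **Integrating the reciprocal of the drift** is the variable drift argument of Karp et al. [9], Mitavskiy et al. [14], and Johannsen [8].

No result of these papers is assumed below.

### 1.2 Known limit accuracy and complexity bounds

The assumptions are those of [10]:

(A1) $f$ is differentiable and $\|g(x)-g(y)\|_*\le L\|x-y\|$ for all $x,y$.

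(A2) $\mathcal L(x^0):=\{x\mid f(x)\le f(x^0)\}$ is compact.

(A3) Every oracle value satisfies (2).

Here $\|p\|^2:=\sum_i p_i^2/s_i^2$ and $\|g\|_*^2:=\sum_i s_i^2g_i^2$ for a positive scaling vector $s$. Let $\widehat x$ be a global minimizer, $\widehat f:=f(\widehat x)$, and $r_0:=\max\{\|x-\widehat x\| \mid x\in\mathcal L(x^0)\}$. The **convex** case ($\sigma=0$) and the **strongly convex** case ($\sigma>0$) are defined by

$$f(y)\ge f(x)+g(x)^T(y-x)+\tfrac\sigma2\|y-x\|^2\quad\text{for }x,y\in\mathcal L(x^0).$$

Applied to $y\in\mathcal L(x^0)$ and $\widehat x$, this gives the usual estimates

$$f(y)-\widehat f\le r_0\|g(y)\|_*,\qquad f(y)-\widehat f\le\frac{\|g(y)\|_*^2}{2\sigma},\qquad \|y-\widehat x\|\le\frac{\|g(y)\|_*}{\sigma}, \tag{3}$$

the last two for $\sigma>0$.

An iteration of the method consists of $m:=RT_0$ line searches, and the step size decreases from $\delta_{\max}$ until it reaches $\delta_{\min}$. The parameters satisfy

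$$0<\eta\le\tfrac12,\qquad R=\lceil\log_2\eta^{-1}\rceil\ge2,\qquad T_0\ge1,\qquad \delta_{\min}=\Theta(\sqrt\omega). \tag{4}$$

Since the bounds concern small noise, we take $0<\omega\le\frac12$ and $\delta_{\min}<\delta_{\max}$ throughout.

The **main theorem** [10, Theorem 4] bounds the number of function evaluations by

$$\mathcal O(\omega^{-1}),\qquad \mathcal O(\sqrt n\,\omega^{-1/2}),\qquad \mathcal O(n\log\omega^{-1}) \tag{5}$$

in the nonconvex, convex, and strongly convex case, the last two with probability at least $1-\eta$. Its proof charges at most $(2R+1)T_0$ evaluations to an iteration. It relies on an **accuracy statement** [10, Theorem 3]: with probability at least $1-\eta$, some iterate has $\|g\|_*=\mathcal O(\sqrt{n\omega})$, with the consequences given by (3).

We write $a\lesssim b$ for $a\le Cb$ with $C$ independent of $n$, $\omega$, $T_0$, and the run. The constant may depend on $L$, $\sigma$, $r_0$, $f(x^0)-\widehat f$, $s_{\max}/s_{\min}$, the constants in (4), and the other tuning parameters. As in [10], these include $R$.

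### 1.3 An overview of our method

The largest step tried in an iteration dominates the directional derivative, and its square is paid for by the decrease of a potential. This holds for successful and unsuccessful iterations alike. Taking an expectation and integrating gives (5). No angle condition, gradient bound at unsuccessful iterations, or sum over step sizes is needed for this.

Under (A1)–(A3) and (4) we obtain the following.

- **Theorem 1** proves (5) for the number of iterations. This is the main theorem of [10] with evaluations charged as they are there. Its whole proof is Proposition 1(i) and Section 4.1.
- **Theorem 2** counts all evaluations, since long extrapolations can exceed the charge $(2R+1)T_0$. The first two bounds in (5) hold with the factor $T_0$ that is also present in the proof in [10]. In the third, this factor becomes $T_0+\log n$.
- **Theorem 3** proves the accuracy statement with an extra factor, which is bounded once $m$ is logarithmically large.

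Read literally, with $T_0$ fixed, the third bound in (5) and the accuracy statement are therefore stronger than what we prove. **Theorem 4** shows that both are false in that form.

## 2 Search direction

A **scaled random direction** is $p:=\gamma_{\rm rd}u/\|u\|$, where $u$ is uniform in $[-\frac12,\frac12]^n$ and $0<\gamma_{\rm rd}<1$. Put $\rho:=\gamma_{\rm rd}s_{\min}/s_{\max}$, and let $|\cdot|$ be the Euclidean norm.

Part (ii) of the following result is not needed for Theorem 1. Its proof is a log-concavity argument in the manner of Hensley [6]. It uses the Brunn–Minkowski inequality [4]: $\operatorname{vol}(\theta A+(1-\theta)B)\ge\operatorname{vol}(A)^\theta\operatorname{vol}(B)^{1-\theta}$ for compact convex sets $A,B$ and $0<\theta<1$.

**Proposition 1** *For $g\ne0$ and $t>0$,*

$$\text{(i)}\ \ \mathbf E\,(g^Tp)^2\ge\frac{\rho^2\|g\|_*^2}{n},\qquad\qquad \text{(ii)}\ \ \Pr(|g^Tp|\le t)\le\frac{3\sqrt n\,t}{\rho\|g\|_*}.$$

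*Proof* With $w:=g/|g|$ and $X:=|w^Tu|$ we have $|g^Tp|\ge\rho\|g\|_*X/|u|$.

(i) The law of $u$ is invariant under permutations and sign changes of the coordinates. Hence $\mathbf E\,uu^T/|u|^2=I/n$, and $\mathbf E\,X^2/|u|^2=1/n$.

(ii) Since $|u|\le\sqrt n/2$, it suffices to show $q:=\Pr(X\le\varepsilon)\le6\varepsilon$. By Brunn–Minkowski, $S(v):=\Pr(X\ge v)=2\Pr(w^Tu\ge v)$ is log-concave for $v\geq 0$. As $S(0)=1$, we get $S(v)\le S(\varepsilon)^{v/\varepsilon}\le e^{-qv/\varepsilon}$ for $v\ge\varepsilon$. Thus

$$\tfrac1{12}=\mathbf EX^2=\int_0^\infty2vS(v)\,dv\le\varepsilon^2+2\varepsilon^2/q^2\le3\varepsilon^2/q^2. \qquad\square$$

## 3 VRBBON-basic

We restate Algorithm 1 of [10], following its prose description where that differs from the pseudocode. As in the theorems of [10], the evaluation budget is assumed not to stop the run. The remaining tuning parameters are $Q>1$, $\gamma_e>1$, and $0<\gamma<1$.

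The method stores a **best point** $z$ and its oracle value $F$, initially $x^0$ and $\tilde f(x^0)$. A trial point $z+\alpha d$ is **accepted** if $F-\tilde f(z+\alpha d)>\gamma\alpha^2$, and **rejected** otherwise.

> **Line search** with step size $\alpha$. Draw a scaled random direction $p$. Try $d=p$ and, if this is rejected, $d=-p$.
>
> - If both trials are rejected, replace $\alpha$ by $\alpha/\gamma_e$.
> - Otherwise **extrapolate**: keep $z$, $F$, and the accepted $d$, and try $\gamma_e\alpha,\gamma_e^2\alpha,\dots$ until a trial is rejected. The last accepted point, its value, and its step size become $z$, $F$, and $\alpha$.
>
> **MLS-basic.** Set $\alpha:=\delta_k$ and perform $R$ consecutive line searches.
>
> **VRBBON-basic.** Set $\delta_0:=\delta_{\max}$. In iteration $k=0,1,\dots$, call **MLS-basic** $T_0$ times. If no trial was accepted, the iteration is **unsuccessful** and $\delta_{k+1}:=\delta_k/Q$. Otherwise $\delta_{k+1}:=\delta_k$. Then stop if $\delta_k\le\delta_{\min}$.

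Let $x^k$ and $F_k$ be $z$ and $F$ at the start of iteration $k$, and put $g_k:=g(x^k)$. Let $\tau$ be the number of iterations, so that $x_{\rm best}=x^\tau$. Sums over $k$ run over $0\le k<\tau$.

Each direction is independent of everything that precedes it. The noise may depend on the past in any way. We write $\mathbf E_k$ for expectation given the history before iteration $k$. This history determines whether $k<\tau$.

Every extrapolation ends, because $\tilde f\ge\widehat f-\omega$. Every step size $\alpha$ tried in iteration $k$ satisfies

$$\alpha\ge\gamma_e^{1-R}\delta_k\gtrsim\sqrt\omega, \tag{6}$$

because $\delta_k>\delta_{\min}/Q$. Finally, at most $K:=1+\lfloor\log_Q(\delta_{\max}/\delta_{\min})\rfloor\lesssim\log\omega^{-1}$ unsuccessful iterations precede the last iteration.

## 4 Bounds for VRBBON-basic

In this section (A1)–(A3) and (4) are assumed. Define

$$\Phi_k:=F_k-\widehat f+\omega+\delta_k^2,\qquad \Delta_k:=\Phi_k-\Phi_{k+1},\qquad D_k:=\mathbf E_k\Delta_k,\qquad W_k:=\delta_k^2+\frac{\|g_k\|_*^2}{n}.$$

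The **potential** $\Phi_k$ is positive and decreasing, and $\Phi_0\lesssim1$.

### 4.1 The number of iterations

The following result is the drift inequality.

**Proposition 2** *Let $a_k$ be the largest step size tried in iteration $k$. Then*

*(i) $a_k^2\lesssim\Delta_k$;*

*(ii) $|g(z)^Tp|\lesssim a_k$ for each line search of iteration $k$, with starting point $z$ and direction $p$;*

*(iii) $W_k\lesssim D_k$.*

*Proof* (i) If the iteration is unsuccessful, then $a_k=\delta_k$ and $\Delta_k=(1-Q^{-2})\delta_k^2$. Otherwise let $\alpha$ be the largest accepted step size. This step is taken, so $\Delta_k>\gamma\alpha^2$. Step sizes grow only after an acceptance, so $a_k\le\max\{\delta_k,\gamma_e\alpha\}\lesssim\alpha$ by (6).

(ii) By (A1), (2), and (6), every trial satisfies

$$|\tilde f(z+\alpha d)-F-\alpha g(z)^Td|\le\tfrac12L\alpha^2+2\omega\le C\alpha^2$$

with $C\lesssim1$. If the downhill one of $\pm p$ is tried, some trial along it is rejected, which gives $\alpha|g(z)^Tp|\le(\gamma+C)\alpha^2$. If it is not tried, an uphill trial was accepted, which gives $\alpha|g(z)^Tp|\le C\alpha^2$. In both cases $\alpha\le a_k$.

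(iii) The first line search starts at $x^k$ with step size $\delta_k$. Hence $\delta_k^2+(g_k^Tp)^2\lesssim a_k^2\lesssim\Delta_k$. Apply $\mathbf E_k$ and Proposition 1(i). $\square$

The three function classes differ only in the choice of

$$h(t):=\begin{cases}1&\text{in the nonconvex case,}\\ 1+t^2/(n\omega)&\text{in the convex case,}\\ 1+t/(n\omega)&\text{in the strongly convex case.}\end{cases}$$

The next result is essentially (3). Some care is needed because noise can move an iterate out of $\mathcal L(x^0)$.

**Proposition 3** *Put $y^k:=x^k$ if $x^k\in\mathcal L(x^0)$, and $y^k:=x^0$ otherwise. Then*

$$F_k\le f(y^k)+\omega,\qquad \|g(y^k)\|_*^2\lesssim nW_k,\qquad \omega h(\Phi_k)\lesssim W_k.$$

*Proof* The first claim follows from (2) and $F_k\le F_0$.

The second is clear if $y^k=x^k$. Otherwise the step sizes $\alpha_i$ of the moves made so far satisfy $\gamma\sum\alpha_i^2\le F_0-F_k<2\omega$. By (6), $\|x^k-x^0\|\le\sum\alpha_i\lesssim\omega^{-1/2}\sum\alpha_i^2\lesssim\delta_k$, and (A1) gives the claim.

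For the third, recall that $\omega\lesssim\delta_k^2\le W_k$. Hence $\Phi_k\lesssim f(y^k)-\widehat f+\delta_k^2$. By (3) and $\delta_k\lesssim1$, this gives $\Phi_k^2\lesssim nW_k$ in the convex case and $\Phi_k\lesssim nW_k$ in the strongly convex case. $\square$

We can now prove the main theorem.

**Theorem 1** *Under (A1)–(A3) and (4), the number of iterations of* **VRBBON-basic** *satisfies*

*(i) $\tau\lesssim\omega^{-1}$ in every run;*

*(ii) $\tau\lesssim\sqrt n\,\omega^{-1/2}$ in the convex case;*

*(iii) $\tau\lesssim n\log\omega^{-1}$ in the strongly convex case.*

*The bounds (ii) and (iii) hold in expectation, and with probability at least $1-\eta$. For fixed $T_0$, the bounds (5) thus hold for the number $m\tau$ of line searches and for the evaluation count $1+(2R+1)T_0\tau$.*

*Proof* By Proposition 2(i) and (6), $\tau\omega\lesssim\sum_k\Delta_k\le\Phi_0$. This is (i).

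Propositions 2 and 3 give

$$h(\Phi_k)\lesssim W_k/\omega\lesssim D_k/\omega. \tag{7}$$

For $\beta>0$ the function $h^{-\beta}$ is nonincreasing, so $\Delta_kh(\Phi_k)^{-\beta}\le\int_{\Phi_{k+1}}^{\Phi_k}h(t)^{-\beta}dt$. Summing and taking expectations, we get

$$\mathbf E\sum_k\frac{D_k}{\omega}\,h(\Phi_k)^{-\beta}\le I_\beta:=\frac1\omega\int_0^{\Phi_0}h(t)^{-\beta}\,dt. \tag{8}$$

For $\beta=1$ each summand is $\gtrsim1$ by (7). Hence $\mathbf E\tau\le B$ with $B\lesssim I_1$. In cases (ii) and (iii), respectively,

$$I_1=\int_0^{\Phi_0}\frac{dt}{\omega+t^2/n}\le\frac\pi2\sqrt{\frac n\omega},\qquad I_1=\int_0^{\Phi_0}\frac{dt}{\omega+t/n}=n\log\Big(1+\frac{\Phi_0}{n\omega}\Big).$$

Since $\Phi_k\le\Phi_0$, the same argument bounds the expected number of remaining iterations by $B$, given any history. By Markov's inequality, each block of $\lceil2B\rceil$ iterations ends the run with conditional probability at least $\frac12$. Thus $\Pr(\tau>R\lceil2B\rceil)\le2^{-R}\le\eta$. $\square$

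### 4.2 The number of function evaluations

Let $q_k$ be the conditional probability that iteration $k$ is unsuccessful. In such an iteration all $m$ independent directions satisfy $|g_k^Tp|\lesssim\delta_k$, by Proposition 2(ii). Proposition 1(ii) therefore gives $q_k^{1/m}\|g_k\|_*\lesssim\sqrt n\,\delta_k$. Also, at most $K+1$ iterations are unsuccessful. Hence

$$q_k^{2/m}W_k\lesssim\delta_k^2,\qquad \mathbf E\sum_kq_k\le K+1. \tag{9}$$

The following result charges every oracle call, including those in extrapolations. Only part (iii) uses (9).

**Theorem 2** *Under (A1)–(A3) and (4), the total number $N$ of function evaluations satisfies*

*(i) $N\lesssim T_0\,\omega^{-1}$ in every run;*

*(ii) $N\lesssim T_0\sqrt n\,\omega^{-1/2}$ in the convex case;*

*(iii) $N\lesssim(T_0+\log n)\,n\log\omega^{-1}$ in the strongly convex case.*

*The bounds (ii) and (iii) hold in expectation, and with probability at least $1-\eta$.*

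*Proof* A line search has at most two rejected trials. Its accepted step sizes form a geometric progression with ratio $\gamma_e$ in $[\gamma_e^{1-R}\delta_k,a_k]$. By Proposition 2(i), iteration $k$ therefore uses

$$N_k\lesssim T_0\log(2+\Delta_k/\delta_k^2) \tag{10}$$

evaluations, and $N=1+\sum_kN_k$. In (ii) and (iii) it suffices to bound $\mathbf EN$, since Markov's inequality costs a factor $\eta^{-1}\le2^R\lesssim1$.

(i) As $\Delta_k\gtrsim\delta_k^2\gtrsim\omega$, (10) gives $N_k\lesssim T_0\Delta_k/\omega$. Sum over $k$.

(ii) In the same way, $N_k\lesssim T_0(\Delta_k/\omega)^{1/4}$. By Jensen's inequality and (7),

$$\mathbf E_kN_k\lesssim T_0(D_k/\omega)^{1/4}\lesssim T_0(D_k/\omega)\,h(\Phi_k)^{-3/4}.$$

Now use (8) and $I_{3/4}\le\sqrt{n/\omega}\int_0^\infty(1+v^2)^{-3/4}dv\lesssim\sqrt{n/\omega}$.

(iii) Summation by parts gives

$$\sum_k\frac{\Delta_k}{\delta_k^2}\le\frac{\Phi_0}{\delta_0^2}+Q^2\sum_{k\text{ unsuccessful}}\frac{\Phi_k}{\delta_k^2}.$$

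Put $V:=n^{2/m}$. From $\Phi_k\lesssim nW_k$ and (9) we get

$$q_k\Phi_k/\delta_k^2\lesssim nq_k^{1-2/m}\le V(nq_k+1).$$

The last step follows by treating $q_k\ge1/n$ and $q_k<1/n$ separately and using $m\ge2$. By (9) and Theorem 1,

$$\mathbf E\sum_k\Delta_k/\delta_k^2\lesssim1+V\big(n(K+1)+\mathbf E\tau\big)\lesssim Vn\log\omega^{-1}.$$

Since $\log(2+v)\le\log(2V)+v/V$ for $v\ge0$, (10) yields $\mathbf EN\lesssim T_0\log(2V)\,n\log\omega^{-1}$. Finally, $T_0\log(2V)\le T_0+\log n$. $\square$

### 4.3 Limit accuracy

The accuracy follows from (8) with a third exponent. Put $A:=\omega^{-1}$, $\sqrt{n/\omega}$, or $n$ in the nonconvex, convex, or strongly convex case, respectively. Direct integration gives $I_{3/2}\lesssim A$.

**Theorem 3** *Assume (A1)–(A3) and (4). There are constants $1\le c,C\lesssim1$, with $c$ independent of $r_0$ and $\sigma$, such that the following holds. For $0<\vartheta<1$ put*

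$$\lambda:=(CA/\vartheta)^{1/(m-1)},\qquad\varepsilon:=c\lambda\sqrt{n\omega}.$$

*With probability at least $1-\vartheta$, some iterate $y\in\mathcal L(x^0)$ satisfies $f(x_{\rm best})\le f(y)+2\omega$ and*

*(i) $\|g(y)\|_*\le\varepsilon$;*

*(ii) $f(y)-\widehat f\le r_0\varepsilon$ in the convex case;*

*(iii) $f(y)-\widehat f\le\varepsilon^2/(2\sigma)$ and $\|y-\widehat x\|\le\varepsilon/\sigma$ in the strongly convex case.*

*Proof* By (9) there is $c_1\lesssim1$, independent of $r_0$ and $\sigma$, with $q_k\le(c_1\omega/W_k)^{m/2}$ whenever $\delta_k\le Q\delta_{\min}$. Call such an iteration *bad* if $W_k>\lambda^2c_1\omega$. For a bad iteration, (7) gives

$$q_k\le\lambda^{1-m}(c_1\omega/W_k)^{1/2}\lesssim\lambda^{1-m}(D_k/\omega)\,h(\Phi_k)^{-3/2}.$$

By (8), the probability that some bad iteration is unsuccessful is at most $CA\lambda^{1-m}=\vartheta$, for a suitable $C$.

Iteration $k=\tau-2$ is unsuccessful and has $\delta_k\le Q\delta_{\min}$. With probability at least $1-\vartheta$ it is not bad, so $W_k\le\lambda^2c_1\omega$. The claims then follow for $y:=y^k$ from Proposition 3, (3), and $f(x_{\rm best})\le F_k+\omega$. $\square$

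If $\vartheta=\eta$ and $RT_0\ge1+\log_2(CA/\eta)$, then $\lambda\le2$, and we recover the accuracy $\mathcal O(\sqrt{n\omega})$ of [10, Theorem 3]. This choice of $T_0$ enters the bounds of Theorem 2 as a logarithmic factor. In the strongly convex case it does not depend on $\omega$.

## 5 Counterexamples

This section is not needed for the preceding proofs. It shows that $\log n$ in Theorem 2(iii) and $\lambda$ in Theorem 3 cannot be dropped. We do not claim that the exponent $1/(m-1)$ is optimal.

Let $n\ge2$, $s=(1,\dots,1)$, $\|x^0\|=1$, and $\delta_{\min}=\sqrt\omega$. Take $\tilde f=f$, which satisfies (A3) for every $\omega$. All other tuning parameters are arbitrary but fixed, and constants may now depend on $T_0$.

For $f$ convex on $\mathbb R^n$, an accepted trial satisfies $\gamma\alpha^2<f(z)-f(z+\alpha d)\le\alpha|g(z)^Tp|$. Hence

$$\alpha<|g(z)^Tp|/\gamma,\qquad f(z)-f(z+\alpha d)\le(g(z)^Tp)^2/\gamma. \tag{11}$$

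The following result shows that few iterations are spent at gradients of moderate size.

**Proposition 4** *In this setting, let $f$ be convex on $\mathbb R^n$ and satisfy (A1) and (A2). For $t\ge1$, the expected number of iterations with $\|g_k\|\le t\sqrt n\,\delta_k$ is $\lesssim t^m\log\omega^{-1}$.*

*Proof* Let $w$ be a unit vector, $X:=|w^Tu|$, and $0<\varepsilon\le1$. The density of $w^Tu$ is even, and log-concave by Brunn–Minkowski, hence nonincreasing on $[0,\infty)$. With Chebyshev's inequality this gives $\Pr(X\le\varepsilon)\ge\varepsilon\Pr(X\le1)\ge11\varepsilon/12$.

The set $\{X\le\varepsilon,\ |u|\le\sqrt n/30\}$ lies in a cylinder of height $2\varepsilon$ over an $(n-1)$-dimensional ball of radius $\sqrt n/30$. Its volume is at most

$$2\varepsilon\Big(\frac{2\pi e\,n}{900(n-1)}\Big)^{(n-1)/2}\le\frac{2\varepsilon}5.$$

Therefore $\Pr(|w^Tp|\le30\varepsilon/\sqrt n)\ge\varepsilon/2$.

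By (6) and (11), iteration $k$ is unsuccessful if all its directions satisfy $|g_k^Tp|\le\gamma\gamma_e^{1-R}\delta_k$. Taking $\varepsilon:=\gamma\gamma_e^{1-R}/(30t)$, we find $q_k\gtrsim t^{-m}$ whenever $\|g_k\|\le t\sqrt n\,\delta_k$. Now use $\mathbf E\sum_kq_k\le K+1$. $\square$

**Theorem 4** *In the setting of this section, the following hold.*

*(i) For $n=2$ there is a convex $f$ satisfying (A1) and (A2) such that, with probability tending to one as $\omega\to0$, all iterates satisfy*

$$\|g_k\|\ge f(x^k)-\widehat f\gtrsim\omega^{-1/(4m+10)}\sqrt\omega.$$

*(ii) Let $f(x)=\gamma\|x\|^2/8$ and $\omega=n^{-1-1/m}$. With probability tending to one as $n\to\infty$, all iterates satisfy $\|g_k\|\gtrsim n^{1/(2m)}\sqrt{n\omega}$.*

*(iii) Let $f(x)=\gamma\|x\|^2/8$, let $n$ be large, and let $\omega$ be sufficiently small depending on $n$. With probability at least $0.7$, we have $N\gtrsim n\log n\,\log\omega^{-1}$.*

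*Proof* (i) Put $\nu:=2m+4$ and $f(x):=\gamma\|x\|^\nu/(2\nu)$ for $\|x\|\le1$. Outside the unit ball, continue $f$ differentiably as an affine function of $\|x\|$. Define $\varrho$ by $\varrho^{\nu+1}=\sqrt\omega$.

The norm of the best point never increases. By (11), a move from $z$ has length at most $\|z\|^{\nu-1}/2\le\|z\|/2$. So the first iterate in the ball $\|x\|\le\varrho$, if there is one, has norm at least $2^{-m}\varrho$.

In this ball, $\|g_k\|\le\varrho^{\nu-1}\le Q\varrho^{-2}\delta_k$. By Proposition 4, the expected length of the path from that iterate onward is

$$\lesssim\varrho^{\nu-1}\varrho^{-2m}\log\omega^{-1}=\varrho^3\log\omega^{-1}=o(\varrho).$$

With probability tending to one, all iterates therefore have $\|x^k\|\ge2^{-m-1}\varrho$, and so $f(x^k)-\widehat f\gtrsim\varrho^\nu=\sqrt\omega/\varrho$. The first inequality in (i) is (3) with $r_0=1$.

(ii) Put $\xi:=(z^Tp)^2/\|z\|^2\le1$. By (11), a line search multiplies $f$ by at least $1-\xi/2\ge e^{-\xi}$. The conditional mean of $\xi$ is at most $1/n$. Hence, for $0\le j\le\infty$,

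$$\mathbf E\log\frac{f(x^0)}{f(x^{\min(j,\tau)})}\le\frac mn\,\mathbf E\min(j,\tau). \tag{12}$$

For the given $\omega$, every iteration has $\|g_k\|\le1\le Qn^{1/(2m)}\sqrt n\,\delta_k$. Proposition 4 gives $\mathbf E\tau\lesssim\sqrt n\log n$. By (12), $f(x^\tau)/f(x^0)\to1$ in probability. So, with probability tending to one, all iterates have $\|g_k\|\gtrsim1=n^{1/(2m)}\sqrt{n\omega}$.

(iii) Put $j:=\lfloor n\log\omega^{-1}/(20m)\rfloor$. By (12) and Markov's inequality, $f(x^{\min(j,\tau)})\ge\sqrt\omega f(x^0)$ with probability at least $0.9$. By Theorem 3, $f(x^\tau)\le C_n\omega$ with probability at least $0.9$, where $C_n$ is independent of $\omega$. Thus $\Pr(\tau>j)\ge0.8$ for small $\omega$.

Put $b:=n^{1/(4m)}$. Call an iteration $k<\min(j,\tau)$ *cheap* if its first direction satisfies $|g_k^Tp|\le b\delta_k$. By Proposition 4, the expected number of iterations with $\|g_k\|\le b^2\sqrt n\,\delta_k$ is $\lesssim\sqrt n\log\omega^{-1}\lesssim j/b$. By Proposition 1(ii), any other iteration is cheap with conditional probability $\lesssim1/b$. For large $n$, with probability at least $0.9$, there are therefore at most $j/2$ cheap iterations.

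An iteration $k<\min(j,\tau)$ that is not cheap has $a_k\gtrsim b\delta_k$, by Proposition 2(ii). Each trial increases the step size by a factor of at most $\gamma_e$, so $N_k\gtrsim\log n$ for large $n$. Hence $N\gtrsim j\log n$ with probability at least $0.7$. $\square$

## References

1. A. S. Berahas, L. Cao, and K. Scheinberg. Global convergence rate analysis of a generic line search algorithm with noise. arXiv:1910.04055 (2019).
2. A. Brilli, M. Kimiaei, G. Liuzzi, and S. Lucidi. Worst case complexity bounds for linesearch-type derivative-free algorithms. arXiv:2302.05274 (2023).
3. R. Chen, M. Menickelly, and K. Scheinberg. Stochastic optimization using a trust-region method and random models. *Math. Program.* **169** (2018), 447–487.
4. R. J. Gardner. The Brunn–Minkowski inequality. *Bull. Amer. Math. Soc.* **39** (2002), 355–405.
5. S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic descent. *SIAM J. Optim.* **25** (2015), 1515–1541.
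6. D. Hensley. Slicing convex bodies—bounds for slice area in terms of the body's covariance. *Proc. Amer. Math. Soc.* **79** (1980), 619–625.
7. C. Huang and Z. Zhang. Non-convergence analysis of probabilistic direct search. arXiv:2606.01320 (2026).
8. D. Johannsen. *Random Combinatorial Structures and Randomized Search Heuristics*. PhD thesis, Universität des Saarlandes (2010).
9. R. M. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *J. Comput. System Sci.* **36** (1988), 225–253.
10. M. Kimiaei. Line search in noisy unconstrained black box optimization. Manuscript (October 25, 2021).
11. M. Kimiaei. An improved randomized algorithm with noise level tuning for large-scale noisy unconstrained DFO problems. Optimization Online (January 17, 2025).
12. M. Kimiaei and A. Neumaier. Efficient global unconstrained black box optimization. Optimization Online, preprint 6783.
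13. J. Konečný and P. Richtárik. Simple complexity analysis of simplified direct search. arXiv:1410.0390 (2014).
14. B. Mitavskiy, J. Rowe, and C. Cannings. Theoretical analysis of local search strategies to optimize network communication subject to preserving the total number of links. *Int. J. Intell. Comput. Cybern.* **2** (2009), 243–284.
15. A. Palmieri, F. Rinaldi, and S. Shashaani. Extrapolation-based direct search for nonsmooth stochastic zeroth-order optimization. arXiv:2607.29408 (2026).
16. S. U. Stich, C. L. Müller, and B. Gärtner. Optimization of convex functions with Random Pursuit. *SIAM J. Optim.* **23** (2013), 1284–1309.
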